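# Model-free inference for least squares with proportionally many features

Claude

*Autonomous unpublished manuscript*

**Abstract.** The best linear predictor of a label is well defined whether or not a linear model holds, and its error and coefficients are basic quantities to estimate. With $d$ features, $n$ samples and an unknown non-Gaussian design, model-free inference at rate $n^{-1/2}$ has required $d/n\to0$. For $d>n$, Kong and Valiant (2018) expected that their guarantee for unknown covariance would not extend to arbitrary labels. We find the boundary for features with a bounded condition number and kurtosis at most $K\ge3$ in every direction. Root-$n$ estimation is possible when $Kd/(3n)$ stays below one, and impossible when it stays above one. Below the threshold, and given eighth moments, an unbiased variance estimator yields asymptotically exact confidence intervals. Above it, we determine the minimax rate up to constants: it is the rate for Gaussian data with $3n/K$ samples.

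---

We observe $n$ independent copies of $(x,y,y')\in\mathbb R^d\times\mathbb R\times\mathbb R$. Put $\Sigma=\mathbb E xx^\top$, $b=\mathbb E xy$ and $b'=\mathbb E xy'$. Let $\varepsilon=y-x^\top\Sigma^{-1}b$ and $\varepsilon'=y'-x^\top\Sigma^{-1}b'$ be the population residuals. Our target is
$$r(y,y'):=\mathbb E\,\varepsilon\varepsilon'=\mathbb E\,yy'-b^\top\Sigma^{-1}b'.\tag{1}$$
Thus $r(y,y)$ is the error of the best linear predictor of $y$. If $x_0$ is one more feature, its coefficient in the best linear predictor from $(x_0,x)$ is $\theta=r(x_0,y)/r(x_0,x_0)$.

For a fixed $K\ge3$ and a known $\kappa>1$, we assume
$$\mathbb E\langle u,x\rangle^4\le K(u^\top\Sigma u)^2\ \text{ for all }u,\qquad \mathbb Ey^4,\ \mathbb Ey'^4\le1,\qquad \kappa^{-1}I\preceq\Sigma\preceq I.\tag{2}$$
The labels may depend on $x$ in any way, and the coordinates of $x$ may be dependent and heavy-tailed. The quantity that governs the problem turns out to be
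$$\delta:=\frac{Kd}{3n}.$$

Without a model, normal approximations for least squares hold up to about $d=\sqrt n$ (Kuchibhotla et al., 2020), and a bias correction extends this to $d=o(n^{2/3})$ (Chang et al., 2023). Corrections by $U$-statistics of growing order (Robins et al., 2008; Liu et al., 2017) come within logarithms of $d=n$. The best condition we know of is $d\log^2n=o(n)$, due to Chang and Kuchibhotla (2026). Results with $d$ proportional to $n$ use an essentially linear conditional mean (Cattaneo et al., 2018), or else a known covariance or a Gaussian design (Chen et al., 2024).

For $d>n$ and unknown $\Sigma$, Verzelen and Gassiat (2018) give an impossibility result. Kong and Valiant (2018) estimate $r(y,y)$ by polynomial approximation, assuming linear labels with independent noise and a design built from independent coordinates. They write that a fully agnostic analogue "likely does not hold." In the well-specified linear model, Lu (2026) studies the optimal rate for linear functionals in proportional dimension and shows that it can be slower than $n^{-1/2}$. We claim no novelty for that phenomenon with Gaussian data, though we prove the version we need. Our contribution is that fourth moments alone give the same rates, once $n$ is replaced by $3n/K$.

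The obstacle is a variance calculation. The direct bound for a $U$-statistic of order $m$ carries a factor $m!$, and we need $m$ of order $\log n$. Section 1 removes this factor and finds the exact exponential growth rate. Section 2 then derives a root-$n$ estimator (Theorem 1) and confidence intervals (Theorem 2) for $\delta\le1-\eta$. Section 3 derives the minimax rate for $\delta\ge1+\eta$ (Theorem 3).

Here $\eta\in(0,1)$ is fixed; we do not treat the window $\delta\to1$. The constants $c,C$ depend on $K$ and $\eta$, and in Section 3 also on $\kappa$. We take $n$ large enough in terms of the same quantities, and make no attempt to keep this requirement small.

## 1 Variance expressions

No constant in this section depends on $\kappa$.

### 1.1 Decomposition of the estimator

Write $(n)_m=n(n-1)\cdots(n-m+1)$. For a function $h$ of $m$ samples, let $Uh$ be its average over the $(n)_m$ tuples of distinct samples. Call $h$ *degenerate* if it has mean zero in each argument when the others are fixed. Degenerate kernels of different orders give orthogonal $U$-statistics, and (Hoeffding, 1948)
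$$\mathbb E|Uh|^2=\frac1{(n)_m}\sum_{\pi}\mathbb E\Big[h(1,\dots,m)\,\overline{h(\pi_1,\dots,\pi_m)}\Big],\tag{3}$$
where $\pi$ ranges over the permutations of $m$ samples.

Let $Z=(yy',xy,xy',xx^\top)$ and $\Gamma=\mathbb EZ$. A polynomial $F(\Gamma)$ of degree at most $n$ has an unbiased estimator $\widehat F$: write $F$ as a sum of multilinear forms and apply $U$ to each. If $F(\Gamma+\Delta)=F(\Gamma)+\sum_{m\ge1}H_m(\Delta,\dots,\Delta)$ with $H_m$ multilinear, then
$$\widehat F=F(\Gamma)+\sum_{m\ge1}U\,H_m(Z_1-\Gamma,\dots,Z_m-\Gamma).\tag{4}$$
To see this, substitute $Z_i=\Gamma+(Z_i-\Gamma)$. The average $U$ depends only on the symmetrization of a form, which is determined by its diagonal.

Let $A=I-\Sigma$, and let $p(s)=\sum_{j=0}^Jp_js^j$ approximate $1/(1-s)$. Taking $F(\Gamma)=\mathbb Eyy'-b^\top p(A)b'$ gives
$$\hat r_p=\frac1n\sum_iy_iy_i'-\sum_{j=0}^Jp_j\,U\Big[y_1x_1^\top(I-x_2x_2^\top)\cdots(I-x_{j+1}x_{j+1}^\top)\,x_{j+2}y'_{j+2}\Big].\tag{5}$$
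Estimators of this kind appear in Liu et al. (2017) and Kong and Valiant (2018). Since $\Sigma^{-1/2}b$ and $\Sigma^{-1/2}b'$ have norm at most one,
$$|\mathbb E\hat r_p-r|\le\max_{0\le s\le1-1/\kappa}|1-(1-s)p(s)|.\tag{6}$$

We next find the forms $H_m$. For complex $\zeta$ put $R=(\zeta I-A)^{-1}$, $u=Rb$ and $u'=Rb'$. Perturb $(b,b',\Sigma)$ by a small $(e,e',E)$. Because $b+e=(R^{-1}+E)u+(e-Eu)$, and likewise for $b'+e'$,
$$\begin{aligned}(b+e)^\top(R^{-1}+E)^{-1}(b'+e')={}&b^\top Rb'+(u^\top e'+e^\top u'-u^\top Eu')\\&+\sum_{j\ge0}(-1)^j(e-Eu)^\top R(ER)^j(e'-Eu').\end{aligned}$$
Multiplying by $p(\zeta)/(2\pi i)$ and integrating around the spectrum of $A$ gives $(b+e)^\top p(A-E)(b'+e')$.

Write $[\,\cdot\,]_0$ for a random variable minus its mean, and define
$$w=\Sigma^{-1/2}x,\qquad T=\Sigma R,\qquad \varepsilon^\zeta=y-w^\top T\Sigma^{-1/2}b,\qquad \varepsilon'^\zeta=y'-w^\top T\Sigma^{-1/2}b'.$$
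Define degenerate kernels by $h_1^\zeta=[\varepsilon^\zeta\varepsilon'^\zeta]_0$ and
$$h_m^\zeta=(-1)^{m-1}[\varepsilon^\zeta w]_0^\top\,T\,[ww^\top]_0\,T\cdots T\,[ww^\top]_0\,T\,[\varepsilon'^\zeta w]_0\qquad(m\ge2),$$
where the $m$ brackets are evaluated at $m$ different samples. When the perturbation is $Z-\Gamma$, we have $e-Eu=\Sigma^{1/2}[\varepsilon^\zeta w]_0$, and the linear term above is $[yy']_0-h_1^\zeta$. As $\oint p=0$, (4) becomes
$$\hat r_p-\mathbb E\hat r_p=U[yy']_0+\sum_{m=1}^{J+2}\frac1{2\pi i}\oint p(\zeta)\,Uh_m^\zeta\,d\zeta.\tag{7}$$
Each $h_m^\zeta$ is rational in $\zeta$, with poles only at eigenvalues of $A$. As $\zeta\to\infty$, we have $h_1^\zeta\to[yy']_0$ and $h_m^\zeta=O(|\zeta|^{1-m})$.

### 1.2 Norms of moment tensors

For $k\in\{0,1,2\}$, a *factor with $k$ legs* is a random tensor $[\phi\,w^{\otimes k}]_0$. Here $\phi$ is a product of $2-k$ complex functions of the same sample, each of $L^4$ norm at most one.

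Let $M=\mathbb E[f\otimes f']$, where $f,f'$ are factors of one sample with $k$ legs in total. Declaring each leg an input or an output turns $M$ into a matrix. We need three bounds on its operator norm.

- **(a)** For every such choice, $\|M\|\le\|M\|_F\le2Kd^{k/4}$.
- **(b)** If there is exactly one input, or exactly one output, then $\|M\|\le2Kd^{(k-1)/4}$.
- **(c)** If $k=4$ and each factor has one input and one output, then $\|M\|\le K(d+3)/3$.

Write $M=\mathbb E[\phi\,w^{\otimes k}]-M_0$. Now $\phi$ is a product of $4-k$ functions as above, and $M_0$ is the tensor product of the two means. Each mean is a scalar of modulus at most one, a vector of norm at most one, or $I$. Hence $\|M_0\|_F\le d^{k/4}$, and contracting one leg of $M_0$ with a unit vector leaves a tensor of norm at most $d^{(k-1)/4}$.

Let tildes denote an independent sample. By (2), $\mathbb E\langle w,\tilde w\rangle^4\le K\,\mathbb E\|w\|^4\le K^2d^2$. Hölder's inequality then gives
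$$\big\|\mathbb E[\phi\,w^{\otimes k}]\big\|_F^2=\mathbb E\big[\phi\,\overline{\tilde\phi}\,\langle w,\tilde w\rangle^k\big]\le(Kd)^{k/2},$$
which proves (a).

For (b), contract the single leg with a complex unit vector $v$. The function $K^{-1/4}v^\top w$ has $L^4$ norm at most one, so we can absorb it into $\phi$ and use the last display with $k-1$ legs.

In (c), the operator is $B\mapsto\mathbb E[(w^\top Bw)\,ww^\top]-B$. Its first part is positive semidefinite, with quadratic form $\mathbb E(w^\top Bw)^2$. To bound this form we may take $B\succeq0$, by symmetrizing $B$ and replacing it by its absolute value. With $g\sim N(0,B)$ independent of $w$,
$$3\,\mathbb E(w^\top Bw)^2=\mathbb E\langle g,w\rangle^4\le K\,\mathbb E\|g\|^4=K\big((\operatorname{tr}B)^2+2\|B\|_F^2\big)\le K(d+2)\|B\|_F^2 .$$
The second part has norm $1\le K/3$, which proves (c). This is the source of the constant $K/3$.

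### 1.3 Variance of a chain

A *chain* is a kernel shaped like $h_m^\zeta$: a path of factors, one for each sample, with neighbours joined by fixed matrices of norm at most one. Let $h$ be a product of $\nu\in\{1,2\}$ chains on disjoint arguments, of total order $m\le n^{1/100}$. Put $\bar d=\max(d,\sqrt n)$ and $\bar\delta=K\bar d/(3n)$. The bounds (a)–(c) remain true with $\bar d$ in place of $d$.

Fix a term $\pi$ of (3). On the vertices $1,\dots,m$, draw a red edge for each joining matrix in the first copy of $h$, and a blue edge for each one in the second copy. By independence, the term is obtained by placing at each vertex $i$ a tensor $M_i$ as in Section 1.2 and contracting along the edges.

Orient the edges with no directed cycle, and treat incoming legs as inputs. Visiting the vertices in topological order writes the contraction as a composition of operators. Each is an $M_i$ or a joining matrix, tensored with an identity. Therefore
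$$\Big|\mathbb E\Big[h(1,\dots,m)\,\overline{h(\pi_1,\dots,\pi_m)}\Big]\Big|\le\prod_i\|M_i\|.\tag{8}$$
Mingo and Speicher (2012) use a similar device for graphs of matrices. We will choose an orientation for which (c) applies at most vertices and (b) applies at enough of the rest.

Call a red edge *broken* if no blue edge joins the same two vertices, and suppose $\ell$ edges are broken. Deleting them cuts the red paths into $\ell+\nu$ *blocks*, inside which every edge is doubled. The sequence $\pi$ runs through each block consecutively, in one direction or the other. So the number of permutations with $\ell$ broken edges is at most
$$\binom m\ell(\ell+2)!\,2^{\ell+2}\le8(6m)^\ell.$$

A vertex in the interior of a block has all four of its edges inside that block. Put the remaining vertices, of which there are at most $2\ell+4$, in a uniformly random order. Orient the doubled edges of each block from its earlier end towards its later end. Orient every other edge from its earlier endpoint to its later one. This orientation has no directed cycle, and (c) applies at every interior vertex.

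Now let $\{i,i+1\}$ be broken, so that exactly one edge joins $i$ to $i+1$. Every other edge at $i$ is oriented by comparing $i$ with some vertex different from $i+1$, and at most three such vertices are involved. With probability at least $2/(5\cdot4)$, the order has $i+1$ on one side of $i$ and all these vertices on the other. In that case (b) applies at $i$. Hence, for some order, (b) applies at no fewer than $\ell/10$ vertices.

The degrees sum to $4(m-\nu)$, so for this order (8) is at most
$$\big(K(\bar d+3)/3\big)^{m-\nu}\,(2K)^{2\ell+4}\,\bar d^{-\ell/40}.$$
Summing over $\pi$ gives a geometric series in $\ell$ with ratio $24K^2m\,\bar d^{-1/40}\to0$. Also $(1+3/\bar d)^m\to1$ and $n^m/(n)_m\to1$. We arrive at
$$\mathbb E|Uh|^2\le C\,n^{-\nu}\,\bar\delta^{\,m-\nu}.\tag{9}$$

If $\|T\|\le t\le2$ at $\zeta$ and $\zeta'$, the corresponding residuals have $L^4$ norm at most $1+2K^{1/4}$. After rescaling, (9) gives, for total orders up to $n^{1/100}$,
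$$\mathbb E|Uh_m^\zeta|^2\le\frac Cn(\bar\delta t^2)^{m-1},\qquad \mathbb E\big|U(h_m^\zeta\otimes h_{m'}^{\zeta'})\big|^2\le\frac C{n^2}(\bar\delta t^2)^{m+m'-2}.\tag{10}$$

### 1.4 Variance of the estimator

Take the unit circle as the contour in (7). The matrix $T$ is normal, with eigenvalues $(1-s)/(\zeta-s)$ for $s\in[0,1)$, so $\|T\|\le1$ there.

By the decay of $h_m^\zeta$ at infinity, monomials $\zeta^j$ with $j<m-2$ contribute nothing to the $m$th integral. Drop them. The Minkowski and Cauchy–Schwarz inequalities, with (10), then bound the second moment of that integral by $Cn^{-1}\bar\delta^{m-1}\sum_{j\ge m-2}p_j^2$. The integrals are orthogonal, so for $J+2\le n^{1/100}$,
$$\operatorname{Var}\hat r_p\le\frac Cn\Big[1+\sum_{j=0}^Jp_j^2\big(1+\bar\delta+\dots+\bar\delta^{\,j+1}\big)\Big].\tag{11}$$

## 2 Estimators below the threshold

In this section $\delta\le1-\eta$, and we allow any $\kappa\le n^{1/200}$. Let $\hat r$ be (5) with
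$$p(s)=1+s+\dots+s^J,\qquad J=\lceil8\kappa\eta^{-1}\log n\rceil.$$
Then $2J+4\le n^{1/100}$, and by (6) the bias is at most $n^{-2}$.

### 2.1 Root-$n$ estimator

In (7), use the circle of radius $\rho=1-\eta/(4\kappa)$. On this circle, and at $\zeta=1$, we have $\|T\|\le t:=(1-\eta/4)^{-1}$. The ratio in (10) is therefore
$$\lambda^2:=\bar\delta t^2\le1-\eta/2.$$

Split $p(\zeta)=1/(1-\zeta)-\zeta^{J+1}/(1-\zeta)$. Taking residues outside the circle, the first part contributes $h_m^1-h_m^\infty$, and the values at infinity cancel $U[yy']_0$. So
$$\hat r-\mathbb E\hat r=\sum_{m=1}^{J+2}UH_m,\qquad H_m=h_m^1+\int h_m^\zeta\,d\mu(\zeta),\tag{12}$$
where $\mu$ is a complex measure on the circle with total variation at most $\rho^J/(1-\rho)\le1/n$.

At $\zeta=1$ we have $T=I$ and $Uh_1^1=\frac1n\sum_i\varepsilon_i\varepsilon_i'-r$. Summing (10) over the other terms gives our first result.

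**Theorem 1.** *Under (2), with $\delta\le1-\eta$ and $\kappa\le n^{1/200}$,*
$$\mathbb E\Big(\hat r-\frac1n\sum_{i=1}^n\varepsilon_i\varepsilon_i'\Big)^2\le C\,\frac{d+\sqrt n}{n^2},\qquad\text{and so}\qquad\mathbb E(\hat r-r)^2\le\frac Cn.$$

When $d=o(n)$, the estimator is thus equivalent to first order to an oracle that knows the residuals.

### 2.2 Variance estimator

When $d$ is proportional to $n$, the terms of (12) with $m\ge2$ can be as large as the first. A variance estimator must then account for every order. We use
$$\hat V=(\widehat F\,)^2-\widehat{F^2},$$
with $F$ as in (5). This is exactly unbiased for $\operatorname{Var}\hat r$, because the second term estimates a product using disjoint samples. Wang and Lindsay (2014) use this construction for general $U$-statistics, and Sutherland and Deka (2022) for kernel two-sample statistics.

Subtracting the constant $F(\Gamma)$ from $F$ does not change $\hat V$. So by (4),
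$$\hat V=\Big(\sum_mUH_m\Big)^2-\sum_{m,m'}U(H_m\otimes H_{m'}).$$
In particular, (10) gives $\mathbb E|\hat V|\le C/n$. For a fixed integer $m_0$, define
$$S_m=\sqrt n\,Uh_m^1,\qquad S=\sum_{m\le m_0}S_m,\qquad Q=n\sum_{m,m'\le m_0}U(h_m^1\otimes h_{m'}^1).$$
Again by (10),
$$\big\|\sqrt n(\hat r-r)-S\big\|_{L^2}+\big\|n\hat V-(S^2-Q)\big\|_{L^1}\le C\lambda^{m_0}+o(1).\tag{13}$$
It remains to study $S$ and $Q$, whose orders are fixed.

### 2.3 Fourth moments

Assume now that, for a fixed $K'$,
$$\mathbb E\langle u,x\rangle^8\le K'(u^\top\Sigma u)^4\ \text{ for all }u,\qquad\mathbb Ey^8,\ \mathbb Ey'^8\le K',\qquad\operatorname{Var}(\varepsilon\varepsilon')\ge1/K'.\tag{14}$$
Implicit constants here may depend on $K'$ and $m_0$.

Each of $\mathbb ES^4$, $\mathbb ES^2Q$ and $\mathbb EQ^2$ expands into expectations of products of four chains. Consider one such product, of total order $q$. Its normalization is $(1+o(1))\,n^{2-q}$. Group its terms by the pattern of coincidences among the sample indices; there are boundedly many patterns. A pattern with $v$ distinct indices has at most $n^v$ terms. These vanish unless every index belongs to at least two chains, so $v\le q/2$.

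As in Section 1.3, each term is a contraction, here along $q-4$ edges. By (14), $\|\langle w,\tilde w\rangle\|_{L^8}=O(\sqrt d)$. Expanding the centrings and applying Hölder's inequality as for (a), a vertex of degree $k\le8$ has a tensor of Frobenius norm $O(d^{k/4})$. Since $d\le n$, the pattern contributes
$$O\big(n^{2-q}\,n^v\,n^{(q-4)/2}\big)=O(n^{v-q/2}).$$
This is $o(1)$ unless every index belongs to exactly two chains.

In that case, suppose some edge is not doubled. Order the vertices with its two endpoints first, and orient all edges forwards. Then (b) applies at the second vertex and saves a factor $n^{-1/4}$.

Suppose instead that every edge is doubled. If two chains share a vertex, they must share the edges at that vertex, and so, by connectivity, all their vertices.

Thus, up to $o(1)$, we may keep only the patterns in which the chains form two pairs, with equal index sets within each pair and disjoint sets between pairs. For a given pairing, with orders $m$ and $m'$, these patterns sum to $(1+o(1))\,\mathbb ES_m^2\,\mathbb ES_{m'}^2$ by (3). The two chains inside one copy of $Q$ have disjoint indices, so they cannot be paired with each other. Writing $\sigma^2=\mathbb ES^2$, we obtain
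$$\mathbb ES_m^4=3(\mathbb ES_m^2)^2+o(1),\qquad\mathbb ES^4=3\sigma^4+o(1),\qquad\mathbb ES^2Q,\ \mathbb EQ^2=2\sigma^4+o(1).\tag{15}$$
Since $\mathbb EQ=0$, it follows that
$$\mathbb E(S^2-Q-\sigma^2)^2=(3-4+2-1)\sigma^4+o(1)=o(1).\tag{16}$$

### 2.4 Final confidence intervals

We use the following case of Döbler and Peccati (2017, Theorem 1.7). Take finitely many degenerate $U$-statistics of distinct fixed orders in $n$ i.i.d. variables, with kernels and laws depending on $n$. If each has variance one and fourth moment tending to 3, they converge jointly to independent standard normals. (The influence condition in that theorem holds by symmetry.)

From any subsequence, extract a further one along which $\mathbb ES_m^2\to\sigma_m^2$ for every $m$. Terms with $\sigma_m=0$ vanish in $L^2$, and by (15) the cited theorem applies to the others. So $S\Rightarrow N(0,\sum_{m\le m_0}\sigma_m^2)$, and by (16), $S^2-Q$ converges in probability to this variance.

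Letting $m_0\to\infty$ in (13), we get $\sqrt n(\hat r-r)\Rightarrow N(0,\sum_m\sigma_m^2)$ and $n\hat V\to\sum_m\sigma_m^2$ in probability. The limit is at least $\sigma_1^2\ge1/K'$.

For a coefficient, let $\hat\theta=\hat r(x_0,y)/\hat r(x_0,x_0)$. By bilinearity,
$$\hat r(x_0,x_0)(\hat\theta-\theta)=\hat r(x_0,y-\theta x_0),\qquad\text{while}\qquad r(x_0,y-\theta x_0)=0.$$
If $r(x_0,x_0)$ is bounded below, then $\theta$ is bounded and $\hat\theta-\theta\to0$ in probability. The function $t\mapsto n\hat V(x_0,y-tx_0)$ is a quadratic whose values at $0$ and $\pm1$ are $O_P(1)$. So substituting $\hat\theta$ for $\theta$ changes it by $o_P(1)$. We have shown the following.

**Theorem 2.** *Along any sequence of laws satisfying (14) and the conditions of Theorem 1,*
$$\frac{\hat r-r}{\sqrt{\hat V}}\Rightarrow N(0,1).$$
*Suppose instead that the conditions of Theorem 1 and the moment bounds in (14) hold for the labels $x_0,y$, that the variance bound in (14) holds for the labels $x_0,\,y-\theta x_0$, and that $r(x_0,x_0)\ge1/K'$. Then*
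$$\frac{\hat r(x_0,x_0)\,(\hat\theta-\theta)}{\sqrt{\hat V(x_0,\,y-\hat\theta x_0)}}\Rightarrow N(0,1).$$

### 2.5 Arbitrary covariance

If $d\le cn$ for a small enough $c=c(K)$, no bounds on the nonsingular matrix $\Sigma$ are needed. Set aside a pilot sample of $\lceil C\bar d\rceil\le n/2$ points. Call a matrix $P\succ0$ *admissible* if, for every $u\ne0$:

- more than a fraction $1/(8K)$ of the pilot points have $\langle u,x\rangle^2\ge u^\top Pu/3$;
- less than that fraction have $\langle u,x\rangle^2\ge5K\,u^\top Pu$.

Comparing these conditions shows that any two admissible matrices satisfy $P\preceq15KP'$. The Paley–Zygmund and Markov inequalities give
$$\Pr\big(\langle u,x\rangle^2\ge\tfrac12u^\top\Sigma u\big)\ge\frac1{4K},\qquad\Pr\big(\langle u,x\rangle^2\ge4K\,u^\top\Sigma u\big)\le\frac1{16K}.$$
These events are unions of two half-spaces, a class of VC dimension $O(d)$. So with probability at least $1-e^{-\sqrt n}$, all their empirical frequencies have error below $1/(16K)$. On that event, $\Sigma$ and every matrix close enough to it are admissible.

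Choose an admissible rational $P$, and replace $x$ by $(15KP)^{-1/2}x$. The residuals and the moment conditions are unchanged, and (2) now holds with $\kappa=(15K)^2$. Conditionally on such a pilot, Theorems 1 and 2 apply to the remaining samples.

### 2.6 Computation

For fixed $\kappa$, both $F$ and $F^2$ have degree at most $D=2J+4=O(\log n)$, and colour coding (Alon et al., 1995) applies. Draw $D$ disjoint random groups of $\lfloor n/D\rfloor$ samples, and apply the estimator to the $D$ group means of $Z$. The ordered products can be summed by dynamic programming over subsets of the groups, in time $C^D\operatorname{poly}(n,d)$.

Given the data, the expectation of this quantity is the complete $U$-statistic. By (3), its term of order $m$ has variance larger by the factor
$$\frac{(n)_m}{(D)_m\lfloor n/D\rfloor^m}\le2e^D.$$
Averaging $n^4e^D$ draws therefore approximates $\widehat F$ and $\widehat{F^2}$ to within $O(n^{-2})$ in $L^2$. Theorems 1 and 2 thus hold for polynomial-time estimators, although the exponent is large.

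## 3 Estimators above the threshold

Now fix $\kappa>1$, let $a=1-1/\kappa$, and allow any $\delta\ge1+\eta$.

### 3.1 The exponent

Define
$$\omega=\omega(\delta,\kappa)=\frac{\Phi(1)}{\Phi(\sqrt\delta)}\in(0,1),\qquad\Phi(t)=\int_a^t\frac{ds}{\sqrt{|s(s-a)|\,(1-as/\delta)}}.\tag{17}$$
On $[0,\sqrt\delta]$ the factor $1-as/\delta$ lies in $[1/\kappa,1]$. Substituting $s=a\cosh^2v$ shows that $\Phi(1)$ and $\Phi(\sqrt\delta)$ have bounded derivatives in $\log\delta$ and $a$, for $\delta\ge1$ and $a$ in compact subsets of $(0,1)$. Hence $\omega$ is Lipschitz in these variables. In particular, changing $\delta$ and $\kappa$ by factors $1+O(n^{-1/8})$ changes $n^{-\omega/2}$ by a bounded factor.

The map $z(s)=(1+\delta-s-\delta/s)/\delta$ sends the disc $|s|<\sqrt\delta$ onto the complement of
$$\mathcal E=[z_-,z_+],\qquad z_\pm=(1\pm\delta^{-1/2})^2.$$
It sends $1$ to $0$, and it sends $[0,a]$ to
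$$\mathcal F=[-\infty,-1/\tau],\qquad\frac1\tau=\frac1{\kappa-1}-\frac1{\delta\kappa}\ge\kappa^{-2}.$$

Let $\Theta$ be the Schwarz–Christoffel map of the upper half-plane onto a rectangle $(0,\Lambda)\times(0,\pi)$ that takes $\mathcal F$ and $\mathcal E$ to the left and right sides. Its derivative is proportional to $[(z+1/\tau)(z-z_-)(z-z_+)]^{-1/2}$. Substituting $z=z(s)$ gives the integrand of (17), so
$$\Theta(0)=\Lambda\omega=\pi\,\Phi(1)/|\Phi(0)|\in[c,C].$$

We use two classical functions of Zolotarev type (Akhiezer, 1990). For an integer $k\ge0$, $\cosh(k\Theta)$ is real on the real line outside $\mathcal E$. By reflection it extends analytically to the complement of $\mathcal E$ in the sphere, and it is bounded by one on $\mathcal F$. Likewise $\cosh(k(\Lambda-\Theta))$ extends to the complement of $\mathcal F$, and is bounded by one on $\mathcal E$. Both are bounded by $e^{k\Lambda}$ everywhere.

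### 3.2 Upper bound

Take $k=\lfloor\log n/(2\Lambda)\rfloor$, and let
$$q(s)=\frac{\cosh\big(k\Theta(z(s))\big)}{\cosh(k\Lambda\omega)}.$$
Then $q(1)=1$, $|q|\le Cn^{-\omega/2}$ on $[0,a]$, and $|q|\le2n^{(1-\omega)/2}$ on the disc $|s|<\sqrt\delta$.

Write $(1-q(s))/(1-s)=\sum_jp_js^j$. Parseval's identity, on circles approaching the boundary, gives
$$\sum_jp_j^2\,\delta^{j+1}\le\frac{9\delta}{(\sqrt\delta-1)^2}\,n^{1-\omega}\le Cn^{1-\omega}.$$
Let $p$ be the truncation at $J=\lceil\kappa\log n\rceil$. On $[0,a]$ the discarded tail is at most $C\sqrt n\,a^J\le Cn^{-1/2}$. Now (6) and (11) yield
$$\mathbb E(\hat r_p-r)^2\le Cn^{-\omega}.\tag{18}$$

Since (11) does not involve $\kappa$, it also covers ill-conditioned designs. Let $d\ge n$, $y'=y$ and $\beta=\Sigma^{-1}b$. For $2\le k\le n^{1/100}$, define a polynomial of degree $k-1$ by $q(\cos^2v)=(\sin kv/(k\sin v))^2$. Then $p=(1-q)/(1-s)$ has coefficients at most $C^k$, and the bias is $\beta^\top\Sigma q(A)\beta\le\|\beta\|^2/k^2$. So, with $C$ depending only on $K$,
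$$\|\hat r_p-r\|_{L^2}\le\frac{\|\beta\|^2}{k^2}+C^k\,\frac{d^{(k-1)/2}}{n^{k/2}}.$$
Together with (18), this gives the agnostic analogue of Theorem 1 of Kong and Valiant (2018) under fourth moments alone, with $C^k$ in place of their $k^{O(k)}$.

### 3.3 Gaussian lower bound

In this subsection $\delta=d/n\ge1+\eta$. We construct two priors on centred Gaussian laws with $\mathbb Ey^2\le1$ and $\kappa^{-1}I\preceq\Sigma\preceq I$. Under each prior $r(y,y)$ is constant, and the two values differ by at least $cn^{-\omega/2}$. The two laws of $n$ samples will be within $1/2$ in total variation.

Let $t=n^{-1/8}$. Form $\mathcal E,\mathcal F,\tau,\Theta,\Lambda$ using the parameters $\delta/(1+t^2)^2$ and $\kappa-t$.

**Weights.** Take $k=\lceil\log n/(2\Lambda)\rceil$, and let
$$\psi(z)=(1+\tau z)^{-1/2}\,e^{-k\Lambda}\cosh\big(k(\Lambda-\Theta(z))\big).$$
Then $|\psi|\le n^{-1/2}$ on $\mathcal E$, $\psi(0)\ge cn^{-\omega/2}$, and $|\psi(z)|\le|1+\tau z|^{-1/2}$ off $\mathcal F$. Apply Cauchy's formula along the two sides of $\mathcal F$, parametrized by $-1/v$. This gives a real signed measure $\mu$ with
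$$\psi(z)=\int_0^\tau\frac{d\mu(v)}{1+vz},\qquad|d\mu(v)|\le\frac{dv}{\pi\sqrt{v(\tau-v)}}.$$
So $\mu$ has total variation at most one.

For $z\in[0,4]$, the Taylor series of $v\mapsto1/(1+vz)$ at $\tau$ converges on $[0,\tau]$ with ratio at most $4\tau/(1+4\tau)$. By Carathéodory's theorem, we can replace the positive and negative parts of $\mu$ by measures with $O(\log n)$ atoms and the same moments up to order $C\log n$. This changes $\psi$ by at most $1/n$ on $[0,4]\supset\mathcal E$, and not at all at $0$.

Scale these measures by a small constant $\alpha$. We obtain $N=O(\log n)$ points $v_j\in[0,\tau]$ and vectors $c^\pm\in\mathbb R^N$ with $\|c^\pm\|^2\le\alpha$, such that
$$f_\pm(z)=1+\sum_j\frac{(c_j^\pm)^2}{1+v_jz}$$
satisfy
$$\sup_{\mathcal E}|f_+-f_-|\le2\alpha n^{-1/2},\qquad f_+(0)-f_-(0)\ge c\alpha n^{-\omega/2}.\tag{19}$$

**Priors.** Give $(y,x)$ the precision matrix
$$\Omega=I_{d+1}+\sum_j\binom{c_j^\pm}{g_j}\binom{c_j^\pm}{g_j}^{\!\top}.$$
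The $g_j$ follow the law of independent $N(0,v_jI/d)$ vectors, reweighted by $(\det\Omega)^{-n/2}$. Since $\Omega\succeq I$, we have $\mathbb Ey^2\le1$ and $\Sigma\preceq I$. Also $r(y,y)=1/\Omega_{11}=1/f_\pm(0)$, which by (19) gives the required gap.

**Distance.** Let $X\in\mathbb R^{n\times d}$ and $Y\in\mathbb R^n$ hold the samples, and put $G=XX^\top/d$. The reweighting cancels the determinant in the likelihood. Integrating out each $g_j$ leaves a density proportional to
$$e^{-\|X\|_F^2/2}\ \prod_j\det(I+v_jG)^{-1/2}\ e^{-Y^\top f_\pm(G)Y/2}.$$
So $Y\mid X\sim N(0,f_\pm(G)^{-1})$, and $X$ has density proportional to $e^{-\|X\|_F^2/2-V_\pm(X)}$, where
$$2V_\pm=\sum_j\log\det(I+v_jG)+\log\det f_\pm(G).$$

Each $V_\pm$ is a sum, over the $n\le d$ singular values of $X$, of an even function with first derivative $O(N/\sqrt d)$ and second derivative $O(N/d)$. For $V_+-V_-$, the first derivative is $O(\alpha/\sqrt d)$. Hence $V_\pm$ is $CN$-Lipschitz, $V_+-V_-$ is $C\alpha$-Lipschitz, and $V_\pm+\|X\|_F^2/4$ is convex (Lewis, 1995).

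A density whose negative logarithm has Hessian at least $I/2$ satisfies a log-Sobolev inequality: relative entropy with respect to it is at most relative Fisher information (Bakry and Émery, 1985). So the two laws of $X$ have relative entropy at most $C\alpha^2$.

For a standard Gaussian $X$, all singular values lie within $(1+t^2)\sqrt n$ of $\sqrt d$, except with probability $2e^{-\sqrt n/2}$ (Davidson and Szarek, 2001). On that event the spectrum of $G$ lies in $\mathcal E$. By Gaussian concentration and Jensen's inequality, our laws of $X$ have densities of $L^2$ norm at most $e^{CN^2}$ relative to the standard Gaussian. By Cauchy–Schwarz, the event has probability $1-o(1)$ under them too.

On this event, (19) bounds the relative entropy between the two laws of $Y\mid X$ by $C\alpha^2$. Pinsker's inequality now bounds the total variation between the joint laws by $C\alpha+o(1)$.

**Conditioning.** It remains to show that $\Sigma\succeq\kappa^{-1}I$ with prior probability $1-o(1)$. Let $\mathbf G$ have columns $g_j$. Taking a Schur complement,
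$$\Sigma^{-1}=I+HH^\top,\qquad H=\mathbf G\big(I-c^\pm c^{\pm\top}/f_\pm(0)\big)^{1/2},\qquad\det\Omega=f_\pm(0)\det(I+W),$$
where $W=H^\top H$. After rotating the columns of $H$ and dropping those that vanish identically, $H$ has density proportional to
$$e^{-d\operatorname{tr}(BW)/2}\det(I+W)^{-n/2}$$
for some $B\succeq I/\tau$.

Let $m=\lceil\sqrt n\rceil$. The vector field $H\mapsto HW^m$ has divergence
$$(d+m)\operatorname{tr}W^m+\sum_{l=1}^m\operatorname{tr}W^l\operatorname{tr}W^{m-l}\le(d+2mN)\operatorname{tr}W^m.$$
Integrating by parts against the density, the eigenvalues $\lambda_i$ of $W$ satisfy
$$\mathbb E\sum_i\lambda_i^m\Big(\chi(\lambda_i)-1-\frac{2mN}d\Big)\le0,\qquad\chi(\lambda)=\frac\lambda\tau+\frac\lambda{\delta(1+\lambda)}.$$

By the choice of $\tau$, we have $\chi(\kappa-1-t)=1-O(t^2)$ and $\chi'\ge\kappa^{-2}$. Also $mN/d=o(t)$. So the bracket is at least $ct$ when $\lambda_i\ge\kappa-1-t/2$, and it is always at least $-2$. Hence
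$$\Pr(\|W\|>\kappa-1)\le\frac{2N}{ct}\Big(1-\frac{t}{2(\kappa-1)}\Big)^m=o(1).$$
Conditioning both priors on $\|W\|\le\kappa-1$, and taking $\alpha$ small, completes the construction.

### 3.4 Final minimax rate

Return to $\delta=Kd/(3n)$. Draw $(x^\circ,y^\circ)$ from one of the Gaussian laws above, and independently draw $\xi\sim\mathrm{Bernoulli}(3/K)$. Then
$$x=\xi\sqrt{K/3}\;x^\circ,\qquad y=y'=\xi y^\circ/2$$
satisfy (2), and $r=3r^\circ/(4K)$, where $r^\circ$ is the Gaussian prediction error.

With probability $1-o(1)$, a sample of size $n$ has at most $n^\circ=\lceil3n/K+n^{3/4}\rceil$ nonzero points, and so can be simulated from $n^\circ$ Gaussian samples. Use the priors of Section 3.3 for sample size $n^\circ$, noting that $d/n^\circ=\delta(1-O(n^{-1/4}))$. The two laws of the data are within $1/2+o(1)$ in total variation. So every estimator errs by $cn^{-\omega/2}$ with probability at least $1/5$, under some law in the class.

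For a coefficient, take an independent $g\sim N(0,1)$ and put $x_0=\xi(y^\circ+g)/2$ and $y=\xi g/2$. Then $r(x_0,x_0)\ge3/(4K)$ and $\theta=1/(1+r^\circ)$, so the same lower bound holds. In the other direction, if $r(x_0,x_0)\ge1/(2K)$, then (18) carries over to the ratio $\hat r_p(x_0,y)/\max\{\hat r_p(x_0,x_0),1/(2K)\}$. This gives our last result.

**Theorem 3.** *Fix $K\ge3$, $\kappa>1$ and $\eta>0$. For all large $n$, and all $d$ with $\delta=Kd/(3n)\ge1+\eta$,*
$$c\,n^{-\omega(\delta,\kappa)}\ \le\ \inf_{\tilde r}\ \sup\ \mathbb E(\tilde r-r)^2\ \le\ C\,n^{-\omega(\delta,\kappa)}.$$
*The infimum is over all estimators, the supremum is over all laws satisfying (2), and $\omega<1$ is given by (17). The same bounds hold for $\theta$, over the laws with labels $x_0,y$ that also satisfy $r(x_0,x_0)\ge1/(2K)$.*

The laws in the lower bound have eighth moments bounded in terms of $K$, and that bound holds in probability. So for $K'$ large enough, no uniformly valid confidence interval has length $O(n^{-1/2})$ once $\delta\ge1+\eta$. The threshold $Kd=3n$ in Theorems 1 and 2 is therefore sharp.
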